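\documentclass[a4paper,11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{conclusion}[theorem]{Conclusion}

\newcommand{\bfu}{\boldsymbol{u}}
\newcommand{\bfv}{\boldsymbol{v}}
\newcommand{\bfw}{\boldsymbol{w}}
\newcommand{\bfy}{\boldsymbol{y}}
\newcommand{\bfz}{\boldsymbol{z}}
\newcommand{\bfd}{\boldsymbol{d}}
\newcommand{\bfL}{\mathbf{L}}
\newcommand{\bfH}{\mathbf{H}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calJ}{\mathcal{J}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\ci}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dx}{\,\mathrm{d}x}
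\newcommand{\dt}{\,\mathrm{d}t}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\begin{center}
{\LARGE An Elementary Proof of Local Convergence for the\\[0.25em]
Shifted $J$-Method at Quasi-Isolated Ground States}\\[1.2em]
{\large Claude. Autonomous unpublished manuscript}
\end{center}

\begin{abstract}
We give an elementary proof of a theorem of Henning and Huynh on the shifted $J$-method for phase-invariant nonlinear eigenvalue problems on bounded domains. The theorem concerns a quasi-isolated ground state at which the $J$-operator satisfies a G\r{a}rding inequality, and a shift that differs from the target eigenvalue but is closer to it than to all other eigenvalues of this operator. It asserts local linear convergence modulo phase, with a rate given by the ratio of these distances. We observe that for every such shift the shifted Hessian is an inner product on the complement of the two symmetry directions. The rate then follows by testing the error equation with a single function. No phase fixing, Fredholm theory, complexification or spectral radius argument is needed. The same proof shows that two continuous derivatives of the energy suffice, instead of three, and that the iterates themselves converge to one phase rotation of the ground state.
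\end{abstract}

\section{Introduction}

This paper is concerned with the eigenvalue problem $E'(\bfu)=\lambda\calI\bfu$, which is solved by the $L^2$-normalized minimizers of an energy $E$. The unknown is complex-valued, and $E$ does not change when its argument is multiplied by a constant $e^{\ci\omega}$. Solutions therefore come in circles, and a local convergence analysis has to cope with the fact that none of them is isolated. The standard examples are Gross--Pitaevskii energies for rotating or multicomponent Bose--Einstein condensates. Numerical methods for such problems are reviewed in~\cite{HJ25}.

One of these methods is the \emph{$J$-method} of Jarlebring, Kvaal and Michiels~\cite{JKM14}, a shifted inverse iteration with the Jacobian $\calJ$ of the homogeneous extension of $E'$. Its local convergence was proved in~\cite{JKM14} for matrices and by Altmann, Henning and Peterseim~\cite{AHP21} in Hilbert spaces. Both results require $\lambda$ to be a simple eigenvalue of $\calJ(\bfu)$, which the phase symmetry rules out. Henning and Huynh~\cite[Theorem~3.4]{HH26} closed this gap for quasi-isolated ground states at which $\calJ(\bfu)$ satisfies a G\r{a}rding inequality. Let $\sigma\neq\lambda$ be the shift and let $\mu_0\neq\lambda$ be the eigenvalue of $\calJ(\bfu)$ nearest to it. If $\rho=|\lambda-\sigma|/|\mu_0-\sigma|<1$, they obtain local convergence modulo phase at the rate $\rho+\eps$, for any $\eps>0$.

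To our knowledge, theirs is the only proof of this theorem so far. Following Henning and Yadav~\cite{HY25}, it passes to an auxiliary iteration with a locked phase, to which Ostrowski's theorem is applied. For this, the auxiliary map is differentiated, its derivative is shown to be compact, and the spectrum of the derivative is matched with that of the nonsymmetric operator $\calJ(\bfu)$. The latter spectrum is studied by the Fredholm alternative and by Riesz--Schauder theory in a complexified space, and is proved to be real.

In this work we replace these steps by an energy estimate, based on two observations. First, the condition $\rho<1$ places $\sigma$ below the lowest Rayleigh quotient of $E''(\bfu)$ on the $L^2$-orthogonal complement $W$ of the plane $Z=\C\bfu$. Hence $E''(\bfu)-\sigma\calI$ is an inner product on $W$, even if $\sigma>\lambda$. In the induced norm, the factor $\rho$ comes from the Cauchy--Schwarz inequality. Second, if the normalization is postponed to the end, all nonzero points of the \emph{linear} space $Z$ are solutions. Each step is then bounded by the distance to $Z$, which is measured by one fixed linear projection. The steps are summable, so the phase converges without being fixed. This proves the full theorem for twice continuously differentiable energies, and it also gives convergence of the iterates without any phase correction.

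Several ingredients are taken from earlier work. The identity $\calJ(\bfu)\bfu=E'(\bfu)$ and the link between the $J$-method and Newton steps go back to~\cite{JKM14}. The splitting $Z\oplus W$, the action of $\calJ(\bfu)$ on its two parts, and the lifting of eigenfunctions from $W$ appear in~\cite[Section~3.2.1, Lemmas~4.1 and~5.10]{HH26}. That paper also notes that $\lambda$ is the lowest eigenvalue of $\calJ(\bfu)$ \cite[Conclusion~5.8]{HH26}, but does not use this fact for convergence. Combining a contraction of the distance to the solution set with a bound on the steps is a known technique for non-isolated solutions; see Yamashita and Fukushima~\cite{YF01} and also~\cite{FY05,RB23}. For Gross--Pitaevskii energies under a Morse--Bott condition, Feng, Henning and Tang~\cite[Theorem~3.2]{FHT26} prove local convergence of Riemannian gradient methods to a single minimizer, in the norm of the preconditioner. They need a symmetric and coercive preconditioner, and the shifted $J$-operator has neither property in general.

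None of these results is assumed below. Besides calculus and basic Hilbert space theory, we use only the Rellich and Sobolev embeddings and the bounded inverse theorem. Like the theorem of~\cite{HH26}, and unlike those of~\cite{JKM14,AHP21}, our argument does not cover excited states with an indefinite constrained Hessian.

\section{Mathematical setting and assumptions}

We write $\bfv=(v_1,\dots,v_N)$ for functions on a domain $\D\subset\R^d$ with values in $\C^N$. The spaces $\bfL^2:=L^2(\D,\C^N)$ and $\bfH^1_0:=H^1_0(\D,\C^N)$ are regarded as real Hilbert spaces, with
\begin{align*}
(\bfv,\bfy)_{\bfL^2}:=\operatorname{Re}\int_\D\bfv\cdot\overline{\bfy}\dx,
\qquad
\|\bfv\|_{\bfH^1}^2:=\|\bfv\|_{\bfL^2}^2+\|\nabla\bfv\|_{\bfL^2}^2 .
\end{align*}
All derivatives are real Fr\'echet derivatives. The real dual of $\bfH^1_0$ is $\bfH^{-1}$, and $\calI\bfv:=(\bfv,\cdot)_{\bfL^2}\in\bfH^{-1}$.

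\subsection{Energy and eigenvalue problem}

Our assumptions are numbered as in~\cite{HH26}.
\begin{enumerate}[label={(A\arabic*)}]
\item\label{A1} The domain $\D\subset\R^d$ is bounded and Lipschitz, and $d\in\{2,3\}$.
\item\label{A2} The energy $E:\bfH^1_0\to\R$ is twice continuously differentiable.
\item\label{A3} We have $E(e^{\ci\omega}\bfv)=E(\bfv)$ for all $\bfv\in\bfH^1_0$ and $\omega\in\R$.
\end{enumerate}
Assumption~\ref{A2} is weaker than its counterpart in~\cite{HH26}, which asks for three derivatives and for conditions that guarantee the existence of minimizers.

A \emph{ground state} is a minimizer $\bfu$ of $E$ on $\Sph:=\{\bfv\in\bfH^1_0:\|\bfv\|_{\bfL^2}=1\}$. With its Lagrange multiplier $\lambda$, it solves
\begin{align}\label{eq:evp}
E'(\bfu)=\lambda\,\calI\bfu,\qquad(\bfu,\lambda)\in\Sph\times\R .
\end{align}
From now on, $(\bfu,\lambda)$ is a fixed solution of~\eqref{eq:evp}.

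\subsection{Quasi-isolation}

The functions $\bfu$ and $\ci\bfu$ are $\bfL^2$-orthonormal. We split $\bfH^1_0=Z\oplus W$, where
\begin{align*}
Z:=\operatorname{span}_\R\{\bfu,\ci\bfu\}=\C\bfu,
\qquad
W:=\{\bfw\in\bfH^1_0:(\bfw,\bfu)_{\bfL^2}=(\bfw,\ci\bfu)_{\bfL^2}=0\}.
\end{align*}
The $\bfL^2$-orthogonal projection $P\bfv:=\bfv-(\bfv,\bfu)_{\bfL^2}\,\bfu-(\bfv,\ci\bfu)_{\bfL^2}\,\ci\bfu$ onto $W$ is bounded on $\bfH^1_0$. For $\mu\in\R$, consider the bounded symmetric bilinear form
\begin{align*}
a_\mu(\bfw,\bfy):=\langle E''(\bfu)\bfw,\bfy\rangle-\mu\,(\bfw,\bfy)_{\bfL^2},
\qquad\bfw,\bfy\in W.
\end{align*}
In this notation, \emph{quasi-isolation} of $\bfu$ is the following condition.
\begin{enumerate}[resume,label={(A\arabic*)}]
\item\label{A4} We have $a_\lambda(\bfw,\bfw)>0$ for all $\bfw\in W\setminus\{\mathbf0\}$.
\end{enumerate}

\section{The shifted $J$-method}

\subsection{The $J$-operator and the iteration}

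For $\bfv\in\bfH^1_0\setminus\{\mathbf0\}$ and $\mu\in\R$, set
\begin{align}\label{eq:def-J}
\calF(\bfv):=\|\bfv\|_{\bfL^2}\,E'\Big(\frac{\bfv}{\|\bfv\|_{\bfL^2}}\Big),
\qquad
\calJ(\bfv):=\calF'(\bfv),
\qquad
\calJ_\mu(\bfv):=\calJ(\bfv)-\mu\,\calI .
\end{align}
In~\cite{HH26}, $\calF(\bfv)$ is written as $\mathcal{A}(\bfv)\bfv$. By~\ref{A2}, the \emph{$J$-operator} $\calJ(\bfv):\bfH^1_0\to\bfH^{-1}$ depends continuously on $\bfv$ in the operator norm. For $t>0$ we have $\calF(t\bfv)=t\calF(\bfv)$. Differentiating this relation in $\bfv$ and in $t$ gives
\begin{align}\label{eq:homogeneity}
\calJ(t\bfv)=\calJ(\bfv)
\qquad\text{and}\qquad
\calJ(\bfv)\bfv=\calF(\bfv).
\end{align}

\begin{definition}[Shifted $J$-method]
Given $\bfu^0\in\Sph$ and $\sigma\in\R\setminus\{\lambda\}$, set
\begin{align}\label{eq:iteration}
\bfu^{n+1}:=\operatorname{sgn}(\lambda-\sigma)\,
\frac{\calJ_\sigma(\bfu^n)^{-1}\calI\bfu^n}{\|\calJ_\sigma(\bfu^n)^{-1}\calI\bfu^n\|_{\bfL^2}},
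\qquad n\ge0 .
\end{align}
The iteration is called well defined if every $\calJ_\sigma(\bfu^n)$ has a bounded inverse.
\end{definition}

\subsection{Local convergence rate}

The last assumption is a G\r{a}rding inequality at $\bfu$.
\begin{enumerate}[resume,label={(A\arabic*)}]
\item\label{A5} There are $\alpha>0$ and $\beta\ge0$ with
$\langle\calJ(\bfu)\bfv,\bfv\rangle\ge\alpha\|\nabla\bfv\|_{\bfL^2}^2-\beta\|\bfv\|_{\bfL^2}^2$ for all $\bfv\in\bfH^1_0$.
\end{enumerate}
The set of real eigenvalues of $\calJ(\bfu)$ and the distance modulo phase are denoted by
\begin{align*}
\Lambda(\bfu):=\{\mu\in\R:\ker\calJ_\mu(\bfu)\neq\{\mathbf0\}\},
\qquad
\dist_{S^1}^{\bfH^1}(\bfu,\bfv):=\min_{\omega\in\R}\|e^{\ci\omega}\bfu-\bfv\|_{\bfH^1}.
\end{align*}

\begin{theorem}[Local convergence rate]\label{thm:main}
Assume \ref{A1}--\ref{A3}. Let $(\bfu,\lambda)$ be a solution of~\eqref{eq:evp}, for instance a ground-state eigenpair, for which \ref{A4} and~\ref{A5} hold. Then $\Lambda(\bfu)\setminus\{\lambda\}$ is nonempty and has no finite accumulation point. Suppose that the shift $\sigma\in\R$ satisfies
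\begin{align}\label{eq:shift}
0<|\lambda-\sigma|<\min_{\mu\in\Lambda(\bfu)\setminus\{\lambda\}}|\mu-\sigma| .
\end{align}
Let $\mu_0$ attain this minimum, and put $\rho:=|\lambda-\sigma|/|\mu_0-\sigma|$.

For every $\eps>0$ there are a neighbourhood $U_\eps\subset\bfH^1_0$ of $\bfu$ and a constant $C_\eps>0$ with the following property. For each $\bfu^0\in U_\eps\cap\Sph$ the iteration~\eqref{eq:iteration} is well defined, and there is an angle $\omega=\omega(\bfu^0)$ such that, for all $n\ge0$,
\begin{align}
\dist_{S^1}^{\bfH^1}(\bfu,\bfu^n)\,\le\,\|\bfu^n-e^{\ci\omega}\bfu\|_{\bfH^1}
&\,\le\,C_\eps\,(\rho+\eps)^n\,\|\bfu^0-\bfu\|_{\bfH^1},\label{eq:rate}\\
\sum_{j=1}^N\big\||u^n_j|^2-|u_j|^2\big\|_{L^2(\D)}
&\,\le\,C_\eps\,(\rho+\eps)^n\,\|\bfu^0-\bfu\|_{\bfH^1}.\label{eq:density}
\end{align}
\end{theorem}

The sum in~\eqref{eq:density} bounds the $L^2$-error both of the vector of component densities and of the total density. Theorem~\ref{thm:main} thus contains \cite[Theorem~3.4]{HH26}. The linear part of the proof is given in Section~\ref{sec:linear} and the nonlinear part in Section~\ref{sec:proof}. Assumptions \ref{A1}--\ref{A5} are in force in both sections.

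\section{Properties of the $J$-operator}\label{sec:linear}

We introduce the residual $\calR(\bfv):=\calF(\bfv)-\lambda\calI\bfv$, whose derivative is $\calJ_\lambda(\bfv)$. Differentiating~\ref{A3} at $\bfu$ in a direction $\bfy\in\bfH^1_0$ yields
\begin{align*}
\langle E'(e^{\ci\omega}\bfu),e^{\ci\omega}\bfy\rangle
=\langle E'(\bfu),\bfy\rangle
=\lambda\,(e^{\ci\omega}\bfu,e^{\ci\omega}\bfy)_{\bfL^2}.
\end{align*}
Thus $\calR(e^{\ci\omega}\bfu)=0$ for all $\omega$, and by homogeneity
\begin{align}\label{eq:R-zero}
\calR(\bfz)=0\qquad\text{for all }\bfz\in Z\setminus\{\mathbf0\}.
\end{align}
This is our only use of the phase invariance.

Differentiating~\eqref{eq:R-zero} along $Z$ shows that $\calJ(\bfu)\bfz=\lambda\calI\bfz$ for $\bfz\in Z$. For $\bfw\in W$, the derivative of $\|\cdot\|_{\bfL^2}$ at $\bfu$ in the direction $\bfw$ is $(\bfu,\bfw)_{\bfL^2}=0$, so~\eqref{eq:def-J} gives $\calJ(\bfu)\bfw=E''(\bfu)\bfw$. Together,
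\begin{align}\label{eq:split}
\langle\calJ_\mu(\bfu)\bfv,\bfy\rangle=a_\mu(P\bfv,\bfy)
\qquad\text{for all }\bfv\in\bfH^1_0,\ \bfy\in W,\ \mu\in\R .
\end{align}
Linear problems for $\calJ(\bfu)$ therefore reduce to symmetric problems on $W$.

\begin{lemma}[Reduction to $W$]\label{lem:reduction}
Let $\mu\in\R\setminus\{\lambda\}$ and $f\in\bfH^{-1}$. Then $P$ maps the solutions $\bfv\in\bfH^1_0$ of $\calJ_\mu(\bfu)\bfv=f$ bijectively onto the solutions $\bfw\in W$ of
\begin{align}\label{eq:reduced}
a_\mu(\bfw,\bfy)=\langle f,\bfy\rangle\qquad\text{for all }\bfy\in W .
\end{align}
\end{lemma}

\begin{proof}
Fix $\bfw\in W$ and let $g:=f-\calJ_\mu(\bfu)\bfw$. By~\eqref{eq:split}, equation~\eqref{eq:reduced} says that $g$ vanishes on $W$. For $\bfz\in Z$, we have $\calJ_\mu(\bfu)(\bfz+\bfw)=f$ if and only if $(\lambda-\mu)\calI\bfz=g$. This equation has no solution unless $g$ vanishes on $W$. If it does, the unique solution is $\bfz=(\lambda-\mu)^{-1}\big(\langle g,\bfu\rangle\,\bfu+\langle g,\ci\bfu\rangle\,\ci\bfu\big)$.
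\end{proof}

Next, the classical Rayleigh quotient argument locates the eigenvalues other than $\lambda$.

\begin{lemma}[Spectral gap]\label{lem:gap}
The number $\mu_*:=\inf_{\bfw\in W\cap\Sph}a_0(\bfw,\bfw)$ exceeds $\lambda$ and is the smallest element of $\Lambda(\bfu)\setminus\{\lambda\}$. This set has no finite accumulation point.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:reduction} with $f=0$, a number $\mu\neq\lambda$ belongs to $\Lambda(\bfu)$ exactly when $a_\mu(\bfw,\cdot)=0$ for some $\bfw\in W\cap\Sph$. In that case $\mu=a_0(\bfw,\bfw)\ge\mu_*$.

By \ref{A5} and~\eqref{eq:split},
\begin{align}\label{eq:garding}
a_{-\beta}(\bfw,\bfw)\ge\alpha\|\nabla\bfw\|_{\bfL^2}^2\qquad\text{for all }\bfw\in W .
\end{align}
Hence $\mu_*$ is finite and a minimizing sequence is bounded in $\bfH^1_0$. By Rellich's theorem, a subsequence converges weakly in $\bfH^1_0$ and strongly in $\bfL^2$ to some $\bfw_*\in W\cap\Sph$. The nonnegative form $a_{-\beta}$ is weakly lower semicontinuous, so $a_0(\bfw_*,\bfw_*)=\mu_*$, and \ref{A4} gives $\mu_*>\lambda$. Since $\bfw_*$ minimizes $a_{\mu_*}(\bfw,\bfw)\ge0$ over all of $W$, we have $a_{\mu_*}(\bfw_*,\cdot)=0$. Thus $\mu_*\in\Lambda(\bfu)$.

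Finally, suppose that $\Lambda(\bfu)\setminus\{\lambda\}$ has an infinite bounded subset. The associated functions $\bfw\in W\cap\Sph$ are $\bfL^2$-orthonormal by the symmetry of $a_0$, and bounded in $\bfH^1_0$ by~\eqref{eq:garding}. This contradicts Rellich's theorem.
\end{proof}

The shift condition now provides the norm in which the iteration contracts.

\begin{lemma}[Shifted energy norm]\label{lem:norm}
Let $\sigma$ satisfy~\eqref{eq:shift}. Then $a_\sigma$ is an inner product on $W$, its norm $\|\bfw\|_\sigma:=a_\sigma(\bfw,\bfw)^{1/2}$ is equivalent to $\|\bfw\|_{\bfH^1}$, and
\begin{align}\label{eq:CS}
|\lambda-\sigma|\,|(\bfw,\bfy)_{\bfL^2}|\le\rho\,\|\bfw\|_\sigma\|\bfy\|_\sigma
\qquad\text{for all }\bfw,\bfy\in W .
\end{align}
Moreover, $\calJ_\sigma(\bfu):\bfH^1_0\to\bfH^{-1}$ has a bounded inverse.
\end{lemma}

\begin{proof}
If $\sigma\ge\mu_*$, then $\mu_*$ would be closer to $\sigma$ than $\lambda$ is, contrary to~\eqref{eq:shift}. So $\sigma<\mu_*$, and Lemma~\ref{lem:gap} shows that $\mu_0=\mu_*$. By the definition of $\mu_*$,
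\begin{align*}
a_\sigma(\bfw,\bfw)\ge|\mu_0-\sigma|\,\|\bfw\|_{\bfL^2}^2\qquad\text{for all }\bfw\in W .
\end{align*}
With the Cauchy--Schwarz inequality, this gives~\eqref{eq:CS}. It also gives the equivalence of norms, because $\alpha\|\nabla\bfw\|_{\bfL^2}^2\le a_\sigma(\bfw,\bfw)+|\beta+\sigma|\,\|\bfw\|_{\bfL^2}^2$ by~\eqref{eq:garding}. By the Riesz representation theorem, problem~\eqref{eq:reduced} with $\mu=\sigma$ has exactly one solution for each $f$. Hence $\calJ_\sigma(\bfu)$ is bijective by Lemma~\ref{lem:reduction}, and the bounded inverse theorem applies.
\end{proof}

\section{Proof of local convergence}\label{sec:proof}

Throughout this section, $\sigma$ satisfies~\eqref{eq:shift}, and $B_r:=\{\bfv\in\bfH^1_0:\|\bfv-\bfu\|_{\bfH^1}\le r\}$.

\subsection{The iteration without normalization}

By Lemma~\ref{lem:norm}, the continuity of $\calJ$ and a Neumann series, $\calJ_\sigma(\bfv)^{-1}$ exists and is uniformly bounded for $\bfv$ near $\bfu$. Wherever this inverse exists, let
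\begin{align*}
\Psi(\bfv):=(\lambda-\sigma)\,\calJ_\sigma(\bfv)^{-1}\calI\bfv .
\end{align*}
The $J$-method reads $\bfu^{n+1}=\Psi(\bfu^n)/\|\Psi(\bfu^n)\|_{\bfL^2}$. By~\eqref{eq:homogeneity}, the domain of $\Psi$ is a cone, and $\Psi(t\bfv)=t\Psi(\bfv)$ for $t>0$. We can therefore normalize at the end:
\begin{align}\label{eq:unnormalized}
\bfu^n=\frac{\bfv^n}{\|\bfv^n\|_{\bfL^2}},
\qquad\text{where}\quad\bfv^0:=\bfu^0,\quad\bfv^{n+1}:=\Psi(\bfv^n),
\end{align}
as long as the $\bfv^n$ are defined. Again by~\eqref{eq:homogeneity}, we have $\calJ_\sigma(\bfv)\bfv=\calR(\bfv)+(\lambda-\sigma)\calI\bfv$, and so
\begin{align}\label{eq:newton}
\Psi(\bfv)=\bfv-\calJ_\sigma(\bfv)^{-1}\calR(\bfv).
\end{align}
The following estimate is the core of the proof.

\begin{lemma}[One-step estimate]\label{lem:step}
For every $q>\rho$ there are $r\in(0,\frac12]$ and $M>0$ such that $\Psi$ is defined on $B_r$ and
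\begin{align*}
\|\Psi(\bfv)-\bfv\|_{\bfH^1}\le M\,\|P\bfv\|_\sigma,
\qquad
\|P\Psi(\bfv)\|_\sigma\le q\,\|P\bfv\|_\sigma
\qquad\text{for all }\bfv\in B_r .
\end{align*}
\end{lemma}

\begin{proof}
Let $\bfv\in B_r$ with $r$ small, and write $\bfd:=\Psi(\bfv)-\bfv$, $\bfw:=P\bfv$ and $\bfw^+:=P\Psi(\bfv)$. Since $\bfw=P(\bfv-\bfu)$, the segment from $\bfv$ to $\bfv-\bfw$ lies within distance $O(r)$ of $\bfu$. In particular, it avoids $\mathbf0$. Its endpoint $\bfv-\bfw$ belongs to $Z$, so $\calR(\bfv-\bfw)=0$ by~\eqref{eq:R-zero}. Hence \eqref{eq:newton} gives
\begin{align}\label{eq:error}
\calJ_\sigma(\bfv)\bfd=\calR(\bfv-\bfw)-\calR(\bfv)=-\int_0^1\calJ_\lambda(\bfv-t\bfw)\,\bfw\dt .
\end{align}
As $\calJ_\sigma(\cdot)^{-1}$ and $\calJ_\lambda(\cdot)$ are uniformly bounded near $\bfu$, it follows that $\|\bfd\|_{\bfH^1}\le M\|\bfw\|_\sigma$, with the same $M$ for all small $r$. This is the first estimate.

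Now freeze both operators in~\eqref{eq:error} at $\bfu$. The resulting defect is
\begin{align*}
g:=\calJ_\sigma(\bfu)\bfd+\calJ_\lambda(\bfu)\bfw
=\big(\calJ(\bfu)-\calJ(\bfv)\big)\bfd+\int_0^1\big(\calJ(\bfu)-\calJ(\bfv-t\bfw)\big)\bfw\dt .
\end{align*}
By the first estimate, the continuity of $\calJ$ at $\bfu$ and the equivalence of norms, we can choose $r$ so small that $|\langle g,\bfy\rangle|\le(q-\rho)\|\bfw\|_\sigma\|\bfy\|_\sigma$ for all $\bfv\in B_r$ and $\bfy\in W$. We test $g$ with $\bfw^+$. Since $P\bfd=\bfw^+-\bfw$, identity~\eqref{eq:split} yields
\begin{align*}
\langle g,\bfw^+\rangle
=a_\sigma(\bfw^+-\bfw,\bfw^+)+a_\lambda(\bfw,\bfw^+)
=\|\bfw^+\|_\sigma^2-(\lambda-\sigma)(\bfw,\bfw^+)_{\bfL^2}.
\end{align*}
With~\eqref{eq:CS} we obtain
\begin{align*}
\|\bfw^+\|_\sigma^2\le\rho\,\|\bfw\|_\sigma\|\bfw^+\|_\sigma+(q-\rho)\,\|\bfw\|_\sigma\|\bfw^+\|_\sigma ,
\end{align*}
which proves the second estimate.
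\end{proof}

\subsection{Convergence of the iterates}

It remains to sum a geometric series.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The claim about $\Lambda(\bfu)$ is part of Lemma~\ref{lem:gap}. It suffices to consider $\eps$ with $q:=\rho+\eps<1$. Take $r$ and $M$ from Lemma~\ref{lem:step}, and write $\delta:=\|\bfu^0-\bfu\|_{\bfH^1}$. Since $P\bfu^0=P(\bfu^0-\bfu)$, we have $M\|P\bfu^0\|_\sigma\le K\delta$ with a constant $K$ independent of $\bfu^0$. Let $U_\eps$ be the ball around $\bfu$ defined by $\big(1+\frac{K}{1-q}\big)\delta<r$.

For $\bfu^0\in U_\eps\cap\Sph$, consider the sequence $(\bfv^n)$ in~\eqref{eq:unnormalized}. If $\bfv^0,\dots,\bfv^n\in B_r$, then Lemma~\ref{lem:step} gives
\begin{align}\label{eq:geometric}
\|\bfv^{k+1}-\bfv^k\|_{\bfH^1}\le M\|P\bfv^k\|_\sigma\le K q^k\delta\qquad\text{for }0\le k\le n .
\end{align}
Summing over $k$ shows that $\|\bfv^{n+1}-\bfu\|_{\bfH^1}\le\big(1+\frac{K}{1-q}\big)\delta<r$. By induction, all $\bfv^n$ lie in $B_r$. So the iteration is well defined and \eqref{eq:geometric} holds for all $k$. Consequently, $\bfv^n$ converges to some $\bfv^\infty\in B_r$ with
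\begin{align*}
P\bfv^\infty=\mathbf0
\qquad\text{and}\qquad
\|\bfv^n-\bfv^\infty\|_{\bfH^1}\le\frac{K}{1-q}\,q^n\delta .
\end{align*}
On the bounded set $B_r$ we have $\|\bfv\|_{\bfL^2}\ge\frac12$, so the map $\bfv\mapsto\bfv/\|\bfv\|_{\bfL^2}$ is bounded and Lipschitz continuous there in the $\bfH^1$-norm. It sends $\bfv^n$ to $\bfu^n$, and it sends $\bfv^\infty\in Z$ to $e^{\ci\omega}\bfu$ for some $\omega\in\R$. This proves~\eqref{eq:rate}.

For the densities, H\"older's inequality gives
\begin{align*}
\big\||u_j^n|^2-|u_j|^2\big\|_{L^2(\D)}
\le\big(\|u^n_j\|_{L^4(\D)}+\|u_j\|_{L^4(\D)}\big)\,\|u^n_j-e^{\ci\omega}u_j\|_{L^4(\D)} .
\end{align*}
The iterates are bounded in $\bfH^1_0$ uniformly in $n$ and $\bfu^0$, and $H^1_0(\D)\hookrightarrow L^4(\D)$ for $d\le3$. Thus \eqref{eq:density} follows from~\eqref{eq:rate} after enlarging $C_\eps$.
\end{proof}

This completes the proof of the theorem. In~\cite{HH26}, the spectral radius also serves to show that the rate is sharp. We close by recovering this fact directly.

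\begin{conclusion}[Sharpness of the rate]
Under the assumptions of Theorem~\ref{thm:main}, let $C,q>0$ be such that $\dist_{S^1}^{\bfH^1}(\bfu,\bfu^n)\le Cq^n\|\bfu^0-\bfu\|_{\bfH^1}$ for all $n\ge1$ and all $\bfu^0\in\Sph$ in some neighbourhood of $\bfu$. Then $q\ge\rho$.
\end{conclusion}

\begin{proof}
Since $\calR(\bfu)=0$ and $\calJ_\sigma(\cdot)^{-1}$ is continuous, \eqref{eq:newton} shows that $\Psi$ is differentiable at its fixed point $\bfu$, with $\Psi'(\bfu)=(\lambda-\sigma)\calJ_\sigma(\bfu)^{-1}\calI$. Take $\bfy\neq\mathbf0$ with $\calJ_{\mu_0}(\bfu)\bfy=0$. Then $\Psi'(\bfu)\bfy=\pm\rho\,\bfy$, and $P\bfy\neq\mathbf0$ by Lemma~\ref{lem:reduction}.

For small $t>0$, let $\bfu^0$ be the normalization of $\bfu+t\bfy$, so that $\|\bfu^0-\bfu\|_{\bfH^1}\le ct$ with a constant $c$. For fixed $n$, the iterate $\bfu^n$ is the normalization of $\Psi^n(\bfu+t\bfy)=\bfu+t(\pm\rho)^n\bfy+o(t)$. Hence
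\begin{align*}
t\rho^n\|P\bfy\|_{\bfL^2}+o(t)=\|P\bfu^n\|_{\bfL^2}\le\dist_{S^1}^{\bfH^1}(\bfu,\bfu^n)\le Cc\,q^n t .
\end{align*}
Dividing by $t$ and letting $t\to0$ gives $\rho^n\|P\bfy\|_{\bfL^2}\le Cc\,q^n$ for every $n$. Therefore $q\ge\rho$.
\end{proof}

\end{document}
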